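# Colocated LLM Inference under a Per-Token Latency Cap: Prefill Exposure and the Price of Static Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a GPU prefills a new large language model (LLM) request, every request decoding on that GPU slows down. We ask where prefills should run when each request decodes where it was prefilled and the average time per output token (TPOT) is capped. We use the many-GPU model of Lin, Han, Ding, and Zhang (2026), with exponential service and token-based revenue. We compare static partitions, which give each GPU one class and one batch cap, with all nonanticipating colocated policies.

Suppose that no class exceeds another in both prompt and output length, and that a capacity condition holds. Then a partition is optimal up to an explicit factor that tends to one as the decode-to-prefill ratios grow. For arbitrary classes, a partition earns at least one quarter of the optimal revenue, provided mixed iterations last at least 4/3 as long as solo iterations. No static policy guarantees more. When the class mix is fixed, a partition needs at most $\min\{H,1+\frac12+\dots+\frac1B\}+1$ times as many GPUs as any policy. Here $B$ is the batch size and $H$ is the longest chain of classes increasing in both lengths. Factors approaching $H$ and $\ln B$ are necessary on some workloads.

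## 1. Introduction

An LLM request passes through a *prefill* phase, which reads the prompt, and a *decode* phase, which produces one token per iteration. An iteration carrying a prefill chunk takes longer than a decode-only iteration, and every decode in the batch waits for it. Lin et al. (2026) model this contention in a multiclass many-GPU network. They show that a steady-state linear program (LP), enforced on a static partition of the GPUs, is asymptotically optimal.

**Placement and latency.** Their policy can hand a prefilled request to any GPU at no cost, and their TPOT constraint depends only on total prefill occupancy. In a *colocated* system, as in their immediate-decode baselines, the request stays where it was prefilled. Two policies with the same throughput can then have very different TPOT. A long prompt is harmless on an empty GPU and expensive on a full one.

**Static and dynamic separation.** A provider can separate requests in space, by keeping long prompts in small batches on their own GPUs. It can also separate them in time, by letting a batch drain before a long prompt enters. A steady-state plan can describe the first method but not the second.

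This leads to our question: ***In a colocated cluster with a TPOT cap, when is static planning optimal, and how much can it lose?***

**Our approach.** Measured in iterations, a request imposes delay according to its prompt length and the batch size at its entry. It consumes capacity according to its output length and the batch size at its exit. Under any policy, these two batch sizes have the same long-run distribution. Rearrangement inequalities turn this fact, and a second one about the ages of resident requests, into bounds on all policies.

**Our contributions.** All results concern exponential service and long-run performance, with the number of GPUs allowed to grow.

1. *Near-optimality without dominance.* If no class exceeds another in both lengths and a capacity condition holds, a partition attains an explicit fraction $1-\varepsilon$ of the optimal revenue at every TPOT cap (Theorem 1). The fraction exceeds 94% for the two-class instance of Lin et al.

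2. *A tight constant for all workloads.* If mixed iterations last at least 4/3 as long as solo iterations, a partition earns at least $1/4$ of the optimal revenue. The constant is best possible even for static policies that mix classes and balance load adaptively (Theorem 2).

3. *Tight provisioning bounds.* If the class mix must be preserved, the worst-case cost of static planning is $H$, up to an additive term below one. As a function of the batch size, it is $(1+o(1))\ln B$ (Theorem 3).

### 1.1. Literature Review

Serving systems limit contention by chunking prefills (Agrawal et al. 2024), placing the phases on different GPUs (Zhong et al. 2024), or alternating them in time (Du et al. 2025). The closest systems work is Jain et al. (2024). They measure the slowdown caused by mixing unlike requests on one instance and train a router to avoid it, without an optimality guarantee.

The closest theory is Lin et al. (2026), whose primitives we adopt. Dai et al. (2025) and Bari et al. (2025) study throughput-optimal scheduling, and Zhang et al. (2026) optimize phase-switching thresholds on a saturated GPU. Chen et al. (2026) balance load across decode workers. Li et al. (2027) route prefills by their queueing externality in a disaggregated system. To our knowledge, no earlier work compares static and dynamic colocated policies under a TPOT cap.

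Our techniques have classical sources. Square-root capacity allocation goes back to Kleinrock (1964). Separation of job types across servers is studied by Borst (1995) and Harchol-Balter et al. (1999). Bounding all policies through flow identities is the achievable-region method (Bertsimas et al. 1994), which we combine with level crossing (Brill and Posner 1977).

### 1.2. Organization

Section 2 states the model, and Section 3 develops the planning LP and two lower bounds. Section 4 treats revenue, and Section 5 treats a fixed class mix. Section 6 evaluates the bounds on two workloads, and Section 7 concludes. Proofs are in the electronic companion.

## 2. Problem Formulation

### 2.1. The Stochastic Model

**Primitives and service parameters.** There are $n$ GPUs with $B\ge2$ slots each. Class $i\in\{1,\dots,I\}$ has prompt length $P_i$, output length $D_i$, and Poisson arrival rate $n\lambda_i>0$. Requests waiting for prefill abandon at rate $\theta_i\ge0$.

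A GPU runs at most one prefill, in chunks of $C$ tokens. It is *mixed* while it does so, and *solo* otherwise, even when empty. Mixed and solo iterations last $\tau$ and $\tau_s<\tau$. Write
$$\Delta=\tau-\tau_s,\qquad p_i=P_i/C,\qquad \phi_i=D_i/p_i .$$
A GPU's *iteration clock* advances at rate $1/\tau$ when it is mixed and $1/\tau_s$ when it is solo. On this clock, class-$i$ prefill and decode times are independent exponentials with means $p_i$ and $D_i$. These are the service rates of Lin et al.

**Admissible policies.** The system starts empty. A policy may start a waiting request on any GPU with no prefill and at most $B-1$ decodes. The request begins decoding in the same slot when its prefill ends, and is never paused, moved, or dropped. Policies may idle, randomize, and use the entire past.

A policy is *static* if each GPU has a fixed class mix $\pi$ in the following sense. For every configuration of decodes on the GPU, the expected number of class-$j$ starts that find this configuration is $\pi_j$ times the expected number of all starts that find it. Admission times may depend on the state. For example, shortest-queue routing is static when the admitted classes are drawn independently from a fixed distribution.

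### 2.2. Exposure and Revenue

A token is *exposed* if it is produced in a mixed iteration. Over $[0,T]$, consider the expected numbers of class-$i$ completions and of exposed tokens, each divided by $nT$. A pair $(r,e)$ is *attainable* if it is the limit of these quantities along some sequence of cluster sizes, policies, and horizons $T\to\infty$. The attainable set is closed, and $r\le\lambda$.

Per GPU and unit time, the numbers $u$ of mixed iterations, $d$ of output tokens, and $N$ of all iterations satisfy
$$u=\sum_i r_ip_i,\qquad d=\sum_i r_iD_i,\qquad \tau_sN+\Delta u=1. \tag{1}$$
The average TPOT is $\tau_s+\Delta e/d$, so a TPOT cap takes the form $e\le\eta d$.

With token prices $c_p,c_d\ge0$, a class-$i$ request earns $w_i=c_pP_i+c_dD_i$. Define
$$R^\star(\eta)=\sup\Big\{\sum_i w_ir_i:\ (r,e)\text{ attainable},\ e\le\eta d\Big\}.$$
Let $R^{\rm S}(\eta)$ be the same supremum over static policies.

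Class $j$ *dominates* class $i$ if $P_j>P_i$ and $D_j>D_i$. The *height* $H$ is the largest number of classes in a chain of this order.

## 3. Steady-State Planning

### 3.1. The Partition Problem

An $(i,k)$ GPU serves only class $i$. It starts a prefill whenever it has no prefill and fewer than $k$ decodes. A *partition policy* divides the cluster into pools of such GPUs, with $1\le k\le B$.

Let $m(k,\phi)$ be the mean of the distribution proportional to $\phi^j/j!$ on $\{0,\dots,k\}$. Set
$$x_{ik}=p_i\,m(k-1,\phi_i),\qquad t_{ik}=\Delta p_i+\frac{\tau_sD_i}{m(k,\phi_i)} .$$
These are the exposure and the GPU time per request on an $(i,k)$ GPU. The planning problem is
$$R^{\rm P}(\eta)=\max_{z\ge0}\Big\{\sum_{i,k}w_iz_{ik}:\ \sum_kz_{ik}\le\lambda_i\ \ \forall i,\quad \sum_{i,k}t_{ik}z_{ik}\le1,\quad \sum_{i,k}(x_{ik}-\eta D_i)z_{ik}\le0\Big\}. \tag{2}$$

**Proposition 1 (Implementation).** *If $z\ge0$ satisfies the first two constraints in (2), partition policies attain $r_i=\sum_kz_{ik}$ and $e=\sum_{i,k} x_{ik}z_{ik}$. Hence $R^{\rm P}\le R^{\rm S}\le R^\star$. Moreover,*
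$$x_{ik}\le p_i(k-1),\qquad t_{ik}\le\tau p_i+\tau_sD_i/k. \tag{3}$$

### 3.2. Lower Bounds on Exposure

Let $\bar r=\sum_ir_i>0$, and let $(P,D)$ equal $(P_i,D_i)$ with probability $r_i/\bar r$. Write $P^\downarrow$ and $D^\uparrow$ for the decreasing and increasing quantile functions. Define
$$\Gamma_{\rm mix}=\mathbb E[P]\,\mathbb E[D],\qquad \Gamma_{\rm part}=\big(\mathbb E\sqrt{PD}\big)^2,\qquad \Gamma_{\rm low}=\Big(\int_0^1\sqrt{P^\downarrow(s)D^\uparrow(s)}\,ds\Big)^2 .$$
Then $\Gamma_{\rm low}\le\Gamma_{\rm part}\le\Gamma_{\rm mix}$, and the first two agree when $H=1$.

**Proposition 2 (All policies).** *Every attainable point satisfies $e\ge\bar r^2\Gamma_{\rm low}/(CN)-u$.*

**Proposition 3 (Static policies).** *Let $\vartheta=\min_{i,j}D_i/(D_i+p_j)$. Every point attained by static policies satisfies*
$$e\ge\vartheta\Big[\frac{\bar r^2\,\Gamma_{\rm part}}{CN}-Iu\Big].$$
*If all GPUs have the same class mix, $\Gamma_{\rm part}$ can be replaced by $\Gamma_{\rm mix}$.*

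The first bound says that dynamic control can do no more than re-pair the longest prompts with the shortest outputs. A workload of height one is already paired in this way.

## 4. Control under a TPOT Cap

### 4.1. Workloads without Dominance

Near capacity, mixing classes can raise throughput for reasons unrelated to latency. The following condition excludes this effect.

**Assumption 1.** One of the following holds: $\phi_i\ge B$ for all $i$; $\phi_i\le B$ for all $i$; or $\sum_i\lambda_i\big[\Delta p_i+\tau_s\max\{p_i,D_i/B\}\big]\le1$.

**Theorem 1 (Near-optimality of partitions).** *Suppose that $H=1$, that $\phi_i>1$ for all $i$, and that Assumption 1 holds. Let*
$$\varepsilon=\max_i\ \frac1{\max\{\sqrt{\phi_i},\ \phi_i-B+1\}} .$$
*For every attainable $(r,e)$, partition policies attain throughput $(1-\varepsilon)r$ with exposure at most $(1-\varepsilon)e$. Consequently, $R^{\rm P}(\eta)\ge(1-\varepsilon)R^\star(\eta)$ for every $\eta\ge0$.*

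The proof uses caps close to $\sqrt{g\phi_i}$, truncated to $[1,\min\{B,\phi_i\}]$, where $g$ is the shadow price of an iteration. Away from truncation, class $i$ receives iterations approximately in proportion to $r_i\sqrt{P_iD_i}$.

### 4.2. Arbitrary Workloads

When one class dominates another, a dynamic policy can use a GPU's slots in layers.

**Ladder policy.** Number the classes by decreasing output length, and choose positive integers $K_i$ with $\sum_iK_i\le B$. Whenever no prefill is running, find the smallest $i$ with fewer than $K_i$ decodes on the GPU. Wait if there is no such $i$, or if a decode of some class $j>i$ is present. Otherwise start a class-$i$ prefill.

Long requests form the bottom of the batch and short requests cycle above them. Clearing the upper layers takes little time, and it lets each long prompt enter a small batch.

**Theorem 2 (The price of static planning).**

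*(a) Suppose $\tau\ge\frac43\tau_s$. For every attainable $(r,e)$, partition policies attain exactly one quarter of its prompt-token and output-token throughputs, with exposure at most $e/4$. Consequently, for all workloads, prices, and $\eta\ge0$,*
$$R^{\rm P}(\eta)\ge\tfrac14R^\star(\eta).$$
*Without the condition on $\tau$, the revenue bound holds with $\frac15$.*

*(b) Fix $\tau>\tau_s$, prices with $c_p>0$, and $\xi>0$. There are $B$, $C$, a workload, and $\eta$ for which $R^{\rm S}(\eta)\le(\frac14+\xi)R^\star(\eta)$.*

The plan in part (a) keeps only the two extremes of the traffic, ranked by $\phi_i$. The prefill-heavy end supplies prompt tokens, and the decode-heavy end supplies output tokens. The calibration of Lin et al. satisfies the condition on $\tau$.

## 5. Extension: Provisioning for a Fixed Class Mix

Theorem 2 lets the provider choose which classes to serve. Suppose instead that given traffic must be served at a given TPOT. Attaining $r/c$ per GPU with exposure at most $e/c$ means serving the same traffic, at no larger TPOT, with $c$ times as many GPUs. Let $h_B=\sum_{k=1}^B1/k$.

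**Theorem 3 (Tight provisioning bounds).**

*(a) Let $c_0=\min\{H,h_B\}$ and $c=c_0+\tau_s/\tau$. For every attainable $(r,e)$, partition policies attain throughput $r/c$ with exposure at most $e/c$. If $c_0\ge\tau/\Delta$, one may take $c=c_0$.*

*(b) Fix $\tau>\tau_s$. For every $H\ge2$ and $1\le c<H$, there are an instance of height $H$ and an attainable $(r,e)$ such that static policies cannot attain throughput $r/c$ with exposure at most $e/c$. For batch size $B\to\infty$ and unrestricted height, the same holds with some $c=(1-o(1))\ln B$.*

## 6. Numerical Illustration

We evaluate the coefficients of Section 3.2 on the class statistics reported by Lin et al. The entries are arithmetic, not simulation results, and are in thousands.

| Workload | $H$ | $\Gamma_{\rm mix}$ | $\Gamma_{\rm part}$ | $\Gamma_{\rm low}$ |
|---|---|---|---|---|
| $(P,D)=(300,1000)$ and $(3000,400)$, equal rates | 1 | 1155 | 675 | 675 |
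| Eight Dolly categories, weighted by sample count | 4 | 126.4 | 71.4 | 57.3 |

These coefficients describe exposure to leading order when batches are large, caps are untruncated, and prefills are short relative to decodes. Partitioning lowers the coefficient by 42% and 44% relative to a common mix. On Dolly, dynamic control can lower it by at most a further 20%.

For the first workload with $B=16$ and $C=256$, the ratios $\phi_i$ are about $853$ and $34.1$. Theorem 1 applies with $\varepsilon<0.053$, at all arrival rates, prices, and TPOT caps.

## 7. Conclusions

In a colocated cluster, the adequacy of static planning depends on how prompt and output lengths are ordered. Without dominance, and under Assumption 1, a square-root partition is nearly optimal. With dominance, draining a batch before selected admissions can beat every static policy, by the factors in Theorems 2 and 3.

The extremal instances use widely separated lengths and TPOT caps close to $\tau_s$, so they do not describe typical traffic. Our objective also leaves time to first token unconstrained. The exact optimal policy for a given workload with $H\ge2$ remains open.

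# Electronic Companion

## EC.1. Proof of Proposition 1

**Lemma EC.1.** *Consider finitely many rules. Suppose each makes a GPU with an unlimited supply of requests a finite Markov chain with one recurrent class. Let rule $b$ have long-run rates $(r^b,e^b)$. If $f_b\ge0$, $\sum_bf_b\le1$, and $\sum_bf_br^b\le\lambda$, then $\sum_bf_b(r^b,e^b)$ is attainable using these rules.*

*Proof.* By closedness, we may assume $r_i:=\sum_bf_br_i^b<\lambda_i$ for all $i$. Assign rule $b$ to $\lfloor f_bn\rfloor$ GPUs, and activate each GPU at an independent uniform time in $[1,1+T_0]$.

With unlimited supply, the expected number of class-$i$ starts within time $t$ of activation is $r_i^bt+O(1)$. The limiting start rate per GPU is therefore at most $r_i+O(1/T_0)$, uniformly in time. Choose $T_0$ so that this is at most $\lambda_i-\sigma$ for some $\sigma>0$.

Couple the cluster with the unlimited-supply system until a needed queue is empty. By the law of large numbers and Gronwall's inequality, the scaled queues converge on $[0,T]$ to functions $q_i$ with $q_i(1)>0$ and $\dot q_i\ge\sigma-\theta_iq_i$. These stay bounded away from zero on $[1,T]$, so the coupling holds with probability tending to one. Scaled exposure is bounded, and scaled completions are uniformly integrable. Let $n\to\infty$ and then $T\to\infty$. ∎

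*Proof of Proposition 1.* On its iteration clock, the decode count $j$ of an $(i,k)$ GPU rises at rate $1/p_i$ when $j<k$ and falls at rate $j/D_i$. Its stationary law is proportional to $\phi_i^j/j!$.

Each request therefore accounts for $D_i/m(k,\phi_i)$ iterations, of which $p_i$ are mixed. Given that an iteration is mixed, the mean count is $m(k-1,\phi_i)\le k-1$. This gives $t_{ik}$, $x_{ik}$, and the first inequality in (3). Every solo iteration produces $k$ tokens, so there are at most $D_i/k$ of them per request. This gives the second inequality. Apply Lemma EC.1 with fractions $t_{ik}z_{ik}$. ∎

## EC.2. Proof of Proposition 2

Fix an attainable $(r,e)$, and pass to a subsequence along which all rates below converge. For a set $A$ of classes, call the number of decodes from $A$ on a GPU its *level*. Per GPU and unit time, define:

- $\alpha_{ik}$, the number of class-$i$ prefill completions that raise the level to $k$;
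- $\beta_{ik}$, the number of class-$i$ decode completions that lower it from $k$;
- $N_k$, the number of iterations at level $k$.

**Lemma EC.2.** *With $i$ ranging over $A$ and $1\le k\le B$,*
$$\sum_k\alpha_{ik}=\sum_k\beta_{ik}=r_i,\qquad \sum_i\alpha_{ik}=\sum_i\beta_{ik},$$
$$\sum_{k=0}^BN_k=N,\qquad kN_k=\sum_iD_i\beta_{ik},\qquad \sum_ip_i\alpha_{ik}\le N_{k-1}.$$
*Moreover, $e_A:=\sum_{i,k}p_i(k-1)\alpha_{ik}$ is the rate of tokens of classes in $A$ exposed to prefills of classes in $A$.*

*Proof.* On each GPU, prefill and decode completions differ by at most $B$. Upcrossings and downcrossings of a level differ by at most one. This gives the first line.

Prefills complete at rate $1/p_i$ on the iteration clock. So $p_i\alpha_{ik}$ is the rate of iterations at level $k-1$ that carry a class-$i$ prefill. Likewise, $D_i\beta_{ik}$ is the rate of class-$i$ tokens produced at level $k$. The remaining claims follow. ∎

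*Proof of Proposition 2.* Take $A$ to be all classes. Let $k(s)$ be the increasing quantile function of the level distribution shared by $\alpha/\bar r$ and $\beta/\bar r$. The rearrangement inequality gives
$$e+u=\sum_{i,k}\alpha_{ik}p_ik\ge\frac{\bar r}{C}\int_0^1P^\downarrow(s)k(s)\,ds,\qquad N\ge\sum_{i,k}\frac{\beta_{ik}D_i}{k}\ge\bar r\int_0^1\frac{D^\uparrow(s)}{k(s)}\,ds .$$
Multiply these and apply Cauchy–Schwarz. ∎

We record two further consequences of Lemma EC.2.

**Lemma EC.3.** *If no class in $A$ dominates another, there is a matrix $\omega\ge0$ with $\sum_k\omega_{ik}=r_i$ such that*
$$\sum_{i,k}\omega_{ik}p_iF(k)\le\sum_{i,k}\alpha_{ik}p_iF(k),\qquad \sum_{i,k}\omega_{ik}D_i\tilde F(k)\le\sum_{i,k}\beta_{ik}D_i\tilde F(k)$$
*for all nondecreasing $F$ and nonincreasing $\tilde F$. In particular, $\sum\omega_{ik}p_i(k-1)\le e_A$ and $\sum\omega_{ik}D_i/k\le N$.*

*Proof.* Order $A$ so that $p_i$ is nonincreasing and $D_i$ is nondecreasing. Let $\omega$ be the northwest-corner matrix with the common marginals of $\alpha$ and $\beta$. Among nonnegative matrices with these marginals, it minimizes $\sum\omega_{ik}f_if'_k$ whenever $f$ and $f'$ are monotone in opposite directions (Hoffman 1963). ∎

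**Lemma EC.4.** *Let $Y=d/N\le B$. Divide $(0,Y]$ into intervals of length $r_iD_i/N$, in order of increasing $\phi_i$, and set $\rho(v)=1/\phi_i$ on the interval of class $i$. Then*
$$u=N\int_0^Y\rho(v)\,dv,\qquad e\ge N\int_0^Y\rho(v)\lfloor v\rfloor\,dv .$$

*Proof.* The identity is immediate. For the inequality, take $A$ to be all classes. Call the level just after a request's prefill ends its *entry level*.

At most $k$ decodes on a GPU have entry level at most $k$, because the youngest of them entered while all the others were present. A class-$i$ decode lasts $D_i$ iterations on average, whatever its entry level. Hence
$$\sum_i\sum_{l\le k}D_i\alpha_{il}\le kN .$$

Lay out intervals of length $D_i\alpha_{ik}/N$ in order of increasing $k$. Those with index $k$ lie in $(0,k]$, so $k-1\ge\lfloor v\rfloor$ almost everywhere on them. Now $e=\sum_{i,k}D_i\alpha_{ik}(k-1)/\phi_i$. Arranging the values $1/\phi_i$ in decreasing order can only lower their integral against $\lfloor v\rfloor$. ∎

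**Building a partition from $\rho$.** Select a set $S\subseteq(0,Y]$ and assign each $v\in S$ a possibly random cap $k(v)$. An element $dv$ of class $i$ contributes flow $N\,dv/D_i$ to the pool with that cap. The resulting flows serve at most $r_i$ of class $i$. They carry $N|S|$ output tokens and $N\int_S\rho$ prefill iterations. By (3),
$$\text{exposure}\le N\int_S\rho(v)\,\mathbb E[k(v)-1]\,dv,\qquad \text{GPU time}\le\tau N\int_S\rho+\tau_sN\int_S\mathbb E\Big[\frac1{k(v)}\Big]dv. \tag{EC.1}$$

## EC.3. Proof of Proposition 3

Fix one GPU and a horizon $T$. Let $\nu\ge T/\tau$ be its expected number of iterations. Let $a_i$ and $b_i$ be its expected numbers of class-$i$ starts and completions, so $a_i-B\le b_i\le a_i$. Write $y_i$ for its class-$i$ decode count.

Each move of $y_i$ from $k$ to $k-1$ can be matched to a distinct earlier move from $k-1$ to $k$. The prefill that caused the earlier move found at least $k-1$ class-$i$ decodes when it started. So the expected total number of class-$i$ decodes found by class-$i$ starts is at least
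$$\frac1{D_i}\,\mathbb E\int y_i(y_i-1)\ \ge\ \frac{D_ib_i^2}{\nu}-b_i\ \ge\ a_i\Big[\frac{D_i(a_i-2B)}{\nu}-1\Big].$$
The integral is over the iteration clock. We used $\mathbb E\int y_i=D_ib_i$ and Cauchy–Schwarz.

Since the policy is static, class-$j$ starts find at least $a_j[D_ia_i/\nu-1-O(1/T)]$ class-$i$ decodes in expectation. Each such decode overlaps the prefill for $p_jD_i/(p_j+D_i)\ge\vartheta p_j$ iterations on average. Truncation at $T$ loses $O(1)$ in total. The GPU's expected exposure is therefore at least
$$\vartheta\Big[\frac{(\sum_ja_jp_j)(\sum_ia_iD_i)}{\nu}-\big(I+O(1/T)\big)\sum_ja_jp_j\Big]-O(1).$$

The product in the numerator is at least $(\sum_ia_i\sqrt{p_iD_i})^2$. Sum over GPUs using $\sum X^2/\nu\ge(\sum X)^2/\sum\nu$, divide by $nT$, and pass to the limit.

If all GPUs share the mix $\pi$, the product equals $(\sum_ia_i)^2(\sum_j\pi_jp_j)(\sum_i\pi_iD_i)$. The same summation then gives $\Gamma_{\rm mix}$. ∎

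## EC.4. Proof of Theorem 1

Let $\mathcal L_i=\{\min\{k,\phi_i\}:k=1,\dots,B\}$.

**Lemma EC.5.** *For $\ell\in\mathcal L_i$, we have $m(\lfloor\ell\rfloor,\phi_i)\ge(1-\varepsilon)\ell$.*

*Proof.* Write $\phi=\phi_i$, $k=\lfloor\ell\rfloor\le\phi$, and $m=m(k,\phi)$. The truncated Poisson law has variance $m-(\phi-m)(k-m)$, so
$$(\phi-m)(k-m)\le m .$$

Suppose $\ell=k$. Since $\phi-m\ge\phi(k-m)/k$, we get $(k-m)/k\le\phi^{-1/2}$. The display also reads $(k-m)(\phi-m+1)\le k$. When $\phi>B$, this gives $(k-m)/k\le1/(\phi-B+1)$.

Otherwise $\ell=\phi<B$. Then $k-m\ge\phi-m-1$, and the display gives $(\phi-m)^2\le\phi$. ∎

*Proof of Theorem 1.* Fix an attainable $(r,e)$. Assumption 1 implies
$$\sum_ir_i\max\{p_i,D_i/B\}\le N. \tag{EC.2}$$
Its three cases use $d\le BN$, $u\le N$, and $r\le\lambda$ with (1), respectively. Define
$$\Psi_i(g)=\min_{\ell\in\mathcal L_i}\big[p_i(\ell-1)+gD_i/\ell\big].$$

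**First, we show that $e+gN\ge\sum_ir_i\Psi_i(g)$ for $0\le g\le B$.** At level $k$, write $g=(g-k)^++\min\{k,g\}$. Lemmas EC.2 and EC.3, applied to all classes, give
$$\begin{aligned}e+gN&\ge\sum_{i,k}\alpha_{ik}p_i\max\{k-1,g\}+\sum_{i,k}\beta_{ik}D_i\min\{1,g/k\}\\&\ge\sum_{i,k}\omega_{ik}\big[p_i\max\{k-1,g\}+D_i\min\{1,g/k\}\big].\end{aligned}$$
We claim that each bracket is at least $\Psi_i(g)$. Put $\ell=\max\{k,g\}\le B$, so that $\min\{1,g/k\}=g/\ell$.

- If $\ell\ge\phi_i$, then $\phi_i\in\mathcal L_i$. The bracket is at least $p_i(\ell-1)+gD_i/\ell$. This exceeds the value at $\phi_i$ by $p_i(\ell-\phi_i)(1-g/\ell)\ge0$.
- If $\ell<\phi_i$, take $\ell'=\min\{\lceil\ell\rceil,\phi_i\}\in\mathcal L_i$. Then $\ell'\ge\ell$ and $\ell'-1\le\max\{k-1,g\}$. So the bracket is at least the value at $\ell'$.

**Second, we extend the inequality to $g\ge B$.** The function $p_i\ell+gD_i/\ell$ decreases up to $\sqrt{g\phi_i}\ge\min\{B,\phi_i\}$. So $\Psi_i$ is affine on $[B,\infty)$ with slope $\max\{p_i,D_i/B\}$. By (EC.2), $\sum_ir_i\Psi_i(g)-gN$ is nonincreasing there.

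**Third, we construct the partition.** Consider minimizing $\sum z_{i\ell}p_i(\ell-1)$ over $z\ge0$, subject to
$$\sum_{\ell\in\mathcal L_i}z_{i\ell}=r_i,\qquad \sum_{i,\ell} z_{i\ell}D_i/\ell\le N .$$
This LP is feasible by (EC.2). Its dual value is $\sup_{g\ge0}[\sum_ir_i\Psi_i(g)-gN]$, which is at most $e$.

Take an optimal $z$, and send flow $(1-\varepsilon)z_{i\ell}$ to the pool $(i,\lfloor\ell\rfloor)$. By (3), exposure is at most $(1-\varepsilon)e$. By Lemma EC.5, GPU time is at most $\Delta u+\tau_sN=1$. Proposition 1 completes the proof. ∎

## EC.5. Performance of the Ladder Policy

**Lemma EC.6.** *Let $\delta=\sum_i(K_i/D_i)\big(p_i+\sum_{j>i}K_jD_j\big)$. With unlimited supply, the ladder policy completes class-$i$ requests at a rate per iteration in $[(1-\delta)K_i/D_i,\ K_i/D_i]$. Its exposure per iteration is at most $\sum_i(K_i/D_i)\,p_i\,(K_1+\dots+K_i)$.*

*Proof.* Call the GPU *full* when $y_i=K_i$ for all $i$. The full state is reachable from every state, so there is one recurrent class. The completion rate is $\mathbb E[y_i]/D_i\le K_i/D_i$. A class-$i$ prefill runs beside fewer than $K_1+\dots+K_i$ decodes, which gives the exposure bound.

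A GPU that is not full is either prefilling or waiting. Prefills take a fraction at most $\sum_iK_ip_i/D_i$ of the iterations. Call a maximal waiting period whose smallest deficient class is $i$ a *type-$i$ spell*. It ends at the latest when all decodes of classes above $i$ finish. Its mean length is therefore at most $\sum_{j>i}K_jD_j$.

After such a spell, the next prefill starts only when all classes above $i$ have left. None of them returns until class $i$ has been refilled. A class-$i$ prefill thus separates any two type-$i$ spells, so these spells occur at rate at most $K_i/D_i$.

The GPU is therefore full for a fraction at least $1-\delta$ of the iterations. This gives the lower bound on the completion rate. ∎

**The extremal instances.** Fix $K_1,\dots,K_I$ and $\sigma_1,\dots,\sigma_I\in(0,1]$. For large $M$, set
$$\zeta=M^{-I},\qquad D_i=M^{I-i},\qquad p_i=\zeta\sigma_i^2D_i,\qquad \lambda_i=K_i/(\tau_sD_i).$$
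All lengths can be multiplied by a common constant, so fractional values of $p_i$ are immaterial. As $M\to\infty$, we have $\delta\to0$ and $\vartheta\to1$.

Write $s_i=r_i/\lambda_i\in[0,1]$, so that $\tau_sd=\sum_is_iK_i$ and $\tau_su=\zeta\sum_is_iK_i\sigma_i^2$. A ladder GPU runs between $1/(\tau_s+\Delta\delta)$ and $1/\tau_s$ iterations per unit time. By Lemmas EC.1 and EC.6, the ladder policy attains a point with $s_i\to1$ and
$$\tau_se/\zeta\le\sum_iK_i\sigma_i^2(K_1+\dots+K_i). \tag{EC.3}$$
Since $N\le1/\tau_s$, Proposition 3 shows that every static point satisfies
$$\tau_se/\zeta\ge\Big(\sum_is_iK_i\sigma_i\Big)^2-I\sum_is_iK_i\sigma_i^2-o(1), \tag{EC.4}$$
uniformly in $s$.

## EC.6. Proof of Theorem 2

*Proof of part (a).* Let $G(y)=\int_0^y\lfloor v\rfloor\,dv$. This is the convex piecewise-linear interpolation of $k(k-1)/2$. We use two facts:

- $G(y)/y^2$ is nondecreasing, because $yG'(y)-2G(y)=k(k+1-y)\ge0$ on $(k,k+1)$.
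- $G(y+y')\ge G(y)+\lfloor y\rfloor y'+G(y')$ for $y,y'\ge0$, because the floor function is superadditive.

**First, we select the traffic.** Fix an attainable point with $d>0$, and take $\rho$ and $Y$ from Lemma EC.4. For $a,b\ge0$ with $a+b=Y/4$, let $S_1=(0,a]$ and $S_2=(Y-b,Y]$.

Since $\rho$ is nonincreasing, $\int_{S_1\cup S_2}\rho$ is at least $\frac14\int_0^Y\rho$ when $b=0$, and at most this when $a=0$. By continuity, we can choose $a$ and $b$ so that
$$\int_{S_1\cup S_2}\rho=\frac14\int_0^Y\rho. \tag{EC.5}$$
The selection carries exactly $d/4$ output tokens and $u/4$ prefill iterations.

**Second, we assign caps.** Consider either part, of length $s>0$. Let $K$ take values in $\{\lfloor2s\rfloor,\lfloor2s\rfloor+1\}$ and have mean $2s$. Use cap $k$ with probability $k\,\mathbb P(K=k)/(2s)$. All caps lie between $1$ and $\lfloor B/2\rfloor+1\le B$, and
$$\mathbb E[1/k]\le\frac1{2s},\qquad \mathbb E[k-1]=\frac{G(2s)}{s}=:\psi(s)\le\lfloor2s\rfloor .$$
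Set $\psi(0)=0$. By (EC.1), GPU time is at most $\tau u/4+\tau_sN$. By (1), this is at most $1$ if $\tau\ge\frac43\tau_s$, and at most $\frac54$ in general.

**Third, we bound exposure.** By (EC.1) and Lemma EC.4, it suffices to prove
$$\psi(a)\int_{S_1}\rho+\psi(b)\int_{S_2}\rho\le\frac14\int_0^Y\rho(v)\lfloor v\rfloor\,dv .$$
The function $\rho$ is a nonnegative combination of indicators of intervals $(0,y]$. Put $\kappa=\lfloor4a\rfloor$. In view of (EC.5), it suffices to show that for $0\le y\le Y$,
$$Q(y):=(\psi(a)-\kappa)\min\{y,a\}+(\psi(b)-\kappa)(y-Y+b)^++\frac{\kappa y-G(y)}4\le0 .$$

- *Case $y\le a$.* We have $\psi(a)\le\lfloor2a\rfloor\le\kappa/2$. Hence $Q(y)\le(\psi(a)-3\kappa/4)y\le0$.

- *Case $a\le y\le Y-b$.* We have $a\psi(a)=G(2a)\le G(4a)/4$. Since $\kappa$ is a subgradient of $G$ at $4a$,
$$4Q(y)\le G(4a)+\kappa(y-4a)-G(y)\le0 .$$

- *Case $y=Y-b+s=4a+3b+s$ with $0<s\le b$.* The same bound on $a\psi(a)$ and the second fact give
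$$4Q(y)\le G(4a)+\kappa(3b+s)-G(y)+4\psi(b)s\le4\psi(b)s-G(3b+s).$$
Now $(3b+s)^2-16bs=(9b-s)(b-s)\ge0$. So the first fact gives
$$G(3b+s)\ge\frac{G(2b)(3b+s)^2}{4b^2}\ge4\psi(b)s .$$

Exposure is therefore at most $e/4$. Revenue equals $c_pCu+c_dd$, so the selection earns exactly one quarter of it and satisfies the same TPOT cap. Proposition 1 gives the claim when $\tau\ge\frac43\tau_s$. In general, scale the flows by $4/5$. ∎

*Proof of part (b).* Take integers $L$ and $J$, and use the instances of Section EC.5 with $I=2L$. Set
$$K_i=J\ \ (i\le L),\qquad K_i=J^2\ \ (i>L),\qquad \sigma_i=1/K_i,\qquad B=LJ+LJ^2 .$$
The right side of (EC.3) equals $L^2+L+L^2/J$. Let $\eta$ be the ratio $e/d$ of the ladder policy.

Consider a static point satisfying this cap. Let $s'$ and $s''$ be the averages of $s_i$ over the first and last $L$ classes. Its output throughput is at most $s''+1/J+o(1)$ times that of the ladder. Dividing (EC.4) by $L^2$ therefore gives
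$$(s'+s'')^2-\frac4J\le\Big(1+\frac1L+\frac1J\Big)\Big(s''+\frac1J\Big)+o(1).$$
Taking $L$ and $J$ large, and then $M$ large, makes $(s'+s'')^2\le s''+\xi'$ for any prescribed $\xi'>0$. Hence
$$s'\le\sqrt{s''}-s''+\sqrt{\xi'}\le\tfrac14+\sqrt{\xi'} .$$

The static point's prompt throughput is at most $s'+1/J+o(1)$ times that of the ladder. Finally, take $C$ large with all $p_i$ fixed. The dynamics are unchanged, and output revenue becomes negligible relative to the ladder's prompt revenue. ∎

## EC.7. Proof of Theorem 3

*Proof of part (a).* We first find flows $z$ with
$$\sum_kz_{ik}=r_i,\qquad \sum_{i,k}z_{ik}p_i(k-1)\le e,\qquad \sum_{i,k}z_{ik}D_i/k\le c_0N .$$

For the factor $H$, group the classes by the length of the longest chain that they top. This gives $H$ groups, none containing a dominated pair (Mirsky 1971). Apply Lemma EC.3 to each group $A$ and combine the matrices. Each group contributes at most $N$ to the last sum. The quantities $e_A$ count disjoint sets of tokens, so they sum to at most $e$.

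For the factor $h_B$, select $S=(0,Y]$ with caps $k(v)=\lceil v\rceil$. Lemma EC.4 bounds the second sum by $e$. The last sum is $N\int_0^Ydv/\lceil v\rceil\le h_BN$.

By (1) and (3), these flows use GPU time at most
$$\tau u+c_0\tau_sN=c_0+(\tau-c_0\Delta)u .$$
Since $u\le1/\tau$ and $c_0\ge1$, this is at most $c_0+\tau_s/\tau$. It is at most $c_0$ if $c_0\Delta\ge\tau$. Divide the flows by $c$ and apply Proposition 1. ∎

*Proof of part (b).* Choose integers $0=k_0<k_1<\dots<k_I\le B$. Use the instances of Section EC.5 with $K_i=k_i-k_{i-1}$ and $\sigma_i=1/k_i$. Both $p_i$ and $D_i$ strictly decrease in $i$, so the height is $I$. Let
$$\Sigma=\sum_i\Big(1-\frac{k_{i-1}}{k_i}\Big).$$
By (EC.3), the ladder point $(r,e)$ satisfies $\tau_se/\zeta\le\Sigma$.

Suppose static policies attain throughput $r/c$ with exposure at most $e/c$. Then $s_i\to1/c$, and (EC.4) gives
$$\frac{\Sigma^2}{c^2}-\frac{I\Sigma}{ck_1}\le\frac\Sigma c+o(1).$$
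This fails for large $M$ whenever $c<\Sigma/(1+I/k_1)$.

For the height bound, take $I=H$, $k_i=J^i$ for $i\ge1$, and $B=J^H$. As $J\to\infty$, we have $\Sigma\to H$ and $I/k_1\to0$.

For the logarithmic bound, take
$$I=\lceil\ln^2B\rceil,\qquad k_i=\Big\lceil I^2\,(B/I^2)^{(i-1)/(I-1)}\Big\rceil\quad(1\le i\le I).$$
For large $B$, these integers strictly increase from $I^2$ to $B$, and consecutive ratios tend uniformly to one. Hence $I/k_1\to0$ and
$$\Sigma=1+(1-o(1))\sum_{i\ge2}\ln\frac{k_i}{k_{i-1}}=(1-o(1))\ln B .\qquad∎$$
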